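# Which Losses Make Federated Learning on Adaptively Weighted Nodes Convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning on adaptively weighted nodes, the weights minimize the validation loss of a model trained on the weighted data. Fast global convergence guarantees for this bilevel problem assume that its outer objective is convex. We determine the losses for which this assumption can be relied on. For any model with $d$ parameters and a locally Lipschitz loss, the outer objective is convex on every network exactly when the excess risk is a Bregman divergence, convex in its second argument, in at most $d$ linear statistics of the data. One round of communication then solves the problem exactly. For smooth, nondegenerate, strictly convex losses with $d\ge2$, asking only for the absence of spurious local minima allows just one more statistic. For linear prediction on features shared by all nodes, we prove a dichotomy. The square loss gives a convex quadratic. Every other smooth loss with positive curvature gives an NP-hard problem whose objective can approximate any continuous function, up to scale and shift. For logistic regression on $K$ nodes, this approximation property holds exactly when $d\ge K$.

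## 1 Introduction

A node with little data can improve its model by borrowing from other nodes, provided that it borrows from the right ones. Huang, Lin, Street and Baek [9] formulate this choice as a bilevel optimization problem. The inner problem trains a model on weighted nodes, and the outer problem tunes the weights on validation data held by a node called the center.

Let $l(\theta;z)$ be the loss of a parameter $\theta\in\Theta\subset\mathbb R^d$ on a data point $z\in\mathcal Z$. For a distribution $p$, write
$$L_p(\theta):=\mathbb E_{z\sim p}[l(\theta;z)],\qquad \theta(p)\in\arg\min_{\theta\in\Theta}L_p(\theta).$$
A *network* consists of a distribution $p_0$ at the center and distributions $p_1,\dots,p_K$ at the nodes. Given a cap $b\in[1/K,1]$, the weights range over
$$\Delta_K^b:=\Big\{w\in\mathbb R^K\ \Big|\ \textstyle\sum_k w_k=1,\ 0\le w_k\le b\Big\},\qquad \Delta_K:=\Delta_K^1 .$$
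With $p_w:=\sum_kw_kp_k$, the problem is
$$\min_{w\in\Delta_K^b}\ F(w):=L_{p_0}(\theta(p_w)).\tag{P}$$
When the $p_k$ are empirical distributions, we write $\widehat L_k$, $\widehat\theta(w)$ and $\widehat F$, as in [9].

The generalization bounds of [9] concern a global minimizer of $\widehat F$. Their algorithm finds an $\epsilon$-optimal weight in $\tilde O(\epsilon^{-1/2})$ communication rounds if $\widehat F$ is convex. Otherwise they guarantee only an approximately stationary point. The two examples they work out are mean estimation and least squares with a common feature distribution, and in both $F$ is a convex quadratic. This suggests a question: *which other losses make the outer objective convex, and what can it look like for the remaining ones?*

The *main contribution of this paper* is a characterization of the losses for which (P) is always convex and, among smooth nondegenerate losses, of those for which it never has a spurious local minimum (Section 3). In both cases iterative communication turns out to be unnecessary. In Section 4 we keep the common features of the least squares example and change only the loss. The outer objective then loses every restriction on its shape.

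## 2 Related Work

The closest result is due to Thudi et al. [17]. They show that data mixing reduces to convex minimization over ensembles of per-source models. They assume the cross-entropy or square loss, no covariate shift, and a model class containing the Bayes optimal predictor of every mixture. We go beyond this sufficient condition in three ways. First, we give a necessary and sufficient condition for general losses and model classes. It shows that recovering the weighted model from the local ones, which is their route to convexity, is forced by convexity. Second, we characterize the weaker property of having no spurious local minima. Third, we show that common features alone guarantee nothing for any loss in Section 4 other than the square loss.

Convexity of the outer objective is also assumed in the convergence analysis of Das et al. [4]. Ivanova and Ablin [10] study failures of warm-started reweighting dynamics, and Wang et al. [18] use model merging as a first-order proxy for data mixing. Problem (P) is an instance of optimization over a Pareto set [14], which is NP-hard for linear objectives over a polyhedron [7]. Our hardness result holds for each fixed loss, with an unconstrained and well-conditioned inner problem. Stephenson et al. [15] study quasi-convexity for the different problem of tuning a ridge penalty.

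Losses that elicit means, or ratios of means, are known to have a Bregman form [1, 2, 6]. Those results assume the linear structure of the minimizer, whereas we derive it from the shape of $F$. In this respect our conclusion resembles the Pitman–Koopman–Darmois theorem [11]. Bregman divergences that are convex in their second argument are studied in [3]. Our approximation theorem is analogous to the Sonnenschein–Mantel–Debreu theorem in economics [5], and its proof adapts an idea from the theory of neural networks [12].

## 3 Landscape of the Outer Problem

Let $\mathcal P$ be the family of distributions that the center and the nodes may hold. All networks in this section are drawn from $\mathcal P$. Two parameters are *equivalent*, written $\theta\equiv\theta'$, if $L_q(\theta)=L_q(\theta')$ for all $q\in\mathcal P$.

**Assumption 1 (Well-posed problem).** (1) $\mathcal P$ is convex, and for any $p,q\in\mathcal P$ there is $t>0$ with $p+t(p-q)\in\mathcal P$. (2) Each $L_p$ is finite and locally Lipschitz on $\Theta$. (3) Each $L_p$ attains its minimum, and its minimizers are equivalent.

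For a finite $\mathcal Z$, one may take all distributions with full support, or those among them with a given feature marginal. One may also take all mixtures of some given datasets with positive coefficients. The loss need not be convex or differentiable, so neural networks are allowed. The equivalence in (3) makes $F$ well defined. Without it, some $F$ is non-convex however ties are broken (Appendix A).

Write $D_\phi(m,m'):=\phi(m)-\phi(m')-\langle\nabla\phi(m'),m-m'\rangle$. The proofs of the following results are in Appendix C.

**Theorem 1 (Convex outer problems).** *Under Assumption 1, the following are equivalent.*

*(a) $F$ is convex on $\Delta_K$ for every $K$ and every network.*

*(b) For some $K\ge2$ and $b>1/K$, $F$ is convex on $\Delta_K^b$ for every network with $K$ nodes.*

*(c) There are $s\le d$, an affine map $T:\mathcal P\to\mathbb R^s$ with open image, and a strictly convex $C^1$ function $\phi$ on that image, such that $D_\phi$ is convex in its second argument and*
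$$L_p(\theta(q))-L_p(\theta(p))=D_\phi(T(p),T(q))\qquad\text{for all }p,q\in\mathcal P.\tag{1}$$

Thus, however large $\mathcal P$ is, training depends on the data through at most $d$ linear statistics. For the log loss and all full-support distributions on a finite $\mathcal Z$, identity (7) in the proof says that the trained models lie in an exponential family of dimension at most $d$. Requiring a node with $p_k=p_0$, called an identical neighbor in [9], does not weaken (a). Indeed, any network can be extended by such a node with weight zero.

Consider the following *one-round method*. Node $k$ sends its local model $\theta(p_k)$. The center picks any $p_k'\in\mathcal P$ for which that model is optimal, and solves (P) by itself with $p_k'$ in place of $p_k$.

**Corollary 1 (One round suffices).** *Suppose Assumption 1 holds and every two-node network satisfies*
$$F(\tfrac12,\tfrac12)\le\tfrac12F(1,0)+\tfrac12F(0,1)+\delta.\tag{2}$$
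*If $\delta=0$, then $\theta(p'_w)\equiv\theta(p_w)$ for all $K$ and $w\in\Delta_K$, so the one-round method is exact. For any $\delta\geq 0$, if $\Theta$ is convex and every $L_p$ is $\mu$-strongly convex, then $\|\theta(p'_w)-\theta(p_w)\|\le K\sqrt{8\delta/\mu}$.*

Whenever the loss and $\mathcal P$ guarantee the convexity needed in [9], the $\tilde O(\epsilon^{-1/2})$ rounds can therefore be replaced by one. This counts communication only, and the center must know $\mathcal P$.

A gradient method needs less than convexity. Call $w$ *stationary* if the derivative of $F$ at $w$ toward every point of $\Delta_K^b$ is nonnegative. Call a local minimizer *spurious* if it is not global.

**Assumption 2 (Smoothness and nondegeneracy).** $\Theta$ is open and convex, and each $L_p$ is $C^3$ with a positive definite Hessian. For each $p\in\mathcal P$, the gradients $\nabla L_q(\theta(p))$ with $q\in\mathcal P$ span $\mathbb R^d$.

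**Theorem 2 (Outer problems without spurious minima).** *Under Assumptions 1 and 2 with $d\ge2$, the following are equivalent.*

*(a) For every network and every cap, every stationary point of (P) is a global minimizer.*

*(b) No two-node network has a spurious local minimizer on $\Delta_2$.*

*(c) There are affine maps $a:\mathcal P\to(0,\infty)$ and $T:\mathcal P\to\mathbb R^d$ such that $m:=T/a$ has an open convex image, and a strictly convex $C^1$ function $\phi$ on that image, such that $D_\phi$ is quasi-convex in its second argument and*
$$L_p(\theta(q))-L_p(\theta(p))=a(p)\,D_\phi(m(p),m(q))\qquad\text{for all }p,q\in\mathcal P.\tag{3}$$

One round again suffices, since node $k$ can send the $d+1$ numbers $a(p_k)$ and $T(p_k)$. The proof also gives a simple test. If two distributions in $\mathcal P$ have the same minimizer and non-proportional Hessians there, then some two-node network has a spurious local minimizer.

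Both theorems concern guarantees that hold throughout $\mathcal P$. A particular network can have a convex objective when (c) fails. Appendix A examines this for the least squares example of [9]. Although its population objective is convex, its empirical objective is almost surely non-convex once $K\ge d+2$.

## 4 Linear Prediction on Shared Features

We now ask how far from convex the outer objective can be when all nodes hold the very same feature vectors. Primes denote derivatives in the first argument.

**Assumption 3 (Linear prediction).** $\Theta=\mathbb R^d$ and $l(\theta;(x,y))=\rho(x^\top\theta,y)$. Each $\rho(\cdot,y)$ is $C^\infty$ with $\rho''>0$, and $\rho'(0,y)$ is not the same for all labels $y$.

This covers the square, logistic, exponential, Poisson and pseudo-Huber losses. We call $\rho$ a *square loss* if $\rho''$ is a single constant, that is, $\rho(u,y)=a(u-t(y))^2+c(y)$.

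A *shared-feature network* consists of vectors $x_1,\dots,x_n\in\mathbb Q^d$ spanning $\mathbb R^d$ and labels $y_{k,i}$, with
$$\widehat L_k(\theta)=\frac1n\sum_{i=1}^n\rho(x_i^\top\theta,y_{k,i}),\qquad k=0,\dots,K.$$
We require $\widehat L_1,\dots,\widehat L_K$ to attain their minima. They are then coercive, so $\widehat\theta(w)$ exists and is unique. Let $\mathcal F_{K,d}$ be the uniform closure in $C(\Delta_K)$ of the functions $\alpha\widehat F+\beta$, over all such networks, all $\alpha>0$ and all $\beta\in\mathbb R$. This normalization affects neither convexity nor local minimizers.

**Theorem 3 (Quadratic or arbitrary).** *Suppose Assumption 3 holds and $K\ge2$.*

1. *If $\rho$ is a square loss, every $\widehat F$ is a convex quadratic.*
2. *Otherwise, $\bigcup_d\mathcal F_{K,d}$ is dense in $C(\Delta_K)$.*
3. *If some $\rho(\cdot,y)$ is not a polynomial, then $\mathcal F_{K,d}=C(\Delta_K)$ if and only if $d\ge K$.*

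For example, logistic regression with two nodes and two features can have arbitrarily many local minima in its single free weight, near any prescribed locations. The computational complexity follows the same dividing line.

**Theorem 4 (Hardness).** *Fix any $\rho$ that satisfies Assumption 3 and is not a square loss. Given a shared-feature network, it is NP-hard to find $w\in\Delta_K^b$ with $\widehat F(w)\le\min_{\Delta_K^b}\widehat F+n^{-3}$. This holds for any choice of $b\ge2/K$. It holds even when labels and feature entries come from a fixed finite set, and the inner Hessian at each $\widehat\theta(w)$ has condition number bounded in terms of $\rho$ alone.*

On a ball containing all the models $\widehat\theta(w)$, and after normalizing the loss, these networks satisfy the regularity assumption of [9]. They need not satisfy its learnability assumption, which its optimization results do not use. Theorem 3 also places no bound on the number of data points or on the scale $\alpha$.

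## 5 Conclusion

We have characterized the losses for which the choice of node weights is always a convex problem, and the smooth nondegenerate losses for which it has no spurious local minima. All of them admit an exact method with one round of communication. For linear prediction on shared features, only the square loss has either property, and every other loss we consider leads to an NP-hard problem of arbitrary shape.

## A Examples

**Losses covered by Theorems 1 and 2.** Least squares with a common nonsingular $\Sigma=\mathbb E[xx^\top]$ satisfies (1) with $T(p)=\Sigma^{-1}\mathbb E_p[xy]$ and $\phi(m)=\frac12m^\top\Sigma m$. The log loss over all distributions on a finite set gives the Kullback–Leibler divergence. The loss $\log\theta+z/\theta$ on $(0,\infty)$ satisfies (1) with $\phi=-\log$, but this $D_\phi$ is not convex in its second argument. The loss $a\|\theta-t\|^2$, with data $z=(a,t)$ and $a>0$, satisfies (3) with $\phi(m)=\|m\|^2$. Its local models do not determine the weighted ones, so by Corollary 1 its outer objective is not always convex.

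**Ties.** Suppose $\theta,\theta'$ both minimize $L_p$ and $L_r(\theta)<L_r(\theta')$. Let $\theta_t$ be any minimizer of $(1-t)L_p+tL_r$. Comparing it with $\theta$ and $\theta'$ gives $L_r(\theta_t)\le L_r(\theta)$ for small $t>0$ and $L_r(\theta_t)\ge L_r(\theta')$ for small $t<0$. Some two-node objective thus jumps at an interior point and is not convex.

**Least squares with sampled features.**

**Proposition 1.** *Let $l=\frac12(x^\top\theta-y)^2$. Suppose $p_0,\dots,p_K$ have densities, finite second moments and a common feature marginal, and that at least $d$ points are drawn independently from each. If $K\ge d+2$ and $b>1/K$, then $\widehat F$ is almost surely not convex on $\Delta_K^b$. If instead $\theta(p_1),\dots,\theta(p_K)$ are affinely independent, then almost surely $\widehat F$ is convex for all sufficiently large sample sizes.*

*Proof.* Let $A_k=\nabla^2\widehat L_k$. At the uniform weight $\bar w$, put $H=\frac1K\sum_{k\ge1}A_k$ and $g_k=\nabla\widehat L_k(\widehat\theta(\bar w))$. Let $\nu_1,\dots,\nu_{d+2}$ be the signed maximal minors of the matrix with columns $(1,g_k)$, $1\le k\le d+2$, and set the other $\nu_k$ to zero. Then $\sum\nu_k=0$ and $\sum\nu_kg_k=0$, so $\widehat\theta$ is constant along $\bar w+t\nu$.

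Along this line, the derivative of $\widehat F$ in the direction $e_1-e_2$ is $-g_0^\top(H+tA_\nu)^{-1}(g_1-g_2)$, where $A_\nu=\sum\nu_kA_k$. Hence, at $\bar w$,
$$D^2\widehat F[\nu,\nu]=0,\qquad D^2\widehat F[\nu,e_1-e_2]=Z:=g_0^\top H^{-1}A_\nu H^{-1}(g_1-g_2).$$
Convexity forces $Z=0$. Since $Z$ is a rational function of the data, it suffices to find one dataset with $Z\neq0$.

Every strictly convex quadratic is some $\widehat L_k$ up to a constant. Take $\widehat L_k=\frac12\theta^\top A_k\theta+g_k^\top\theta$, where $A_{d+2}=2I$ and all other $A_k$ equal $I$. Let $g_1,\dots,g_{d+1}$ be affinely independent with sum zero, let $g_k=0$ for $k>d+1$, and let $g_0=g_1-g_2$. Then $\widehat\theta(\bar w)=0$, $H$ is a multiple of $I$, and $A_\nu=\nu_{d+2}I\ne0$. Thus $Z\ne0$.

For the second claim, the law of large numbers makes the Hessian of $\widehat F$ converge uniformly on $\Delta_K$ to that of $F$. On vectors $\nu$ with sum zero, the latter is the positive definite form $\|\Sigma^{1/2}\sum_k\nu_k\theta(p_k)\|^2$. ∎

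## B Technical Lemmas

Lemmas 1 and 2 use Assumption 1. Let $E$ be the vector space of multiples of differences $q'-q$ with $q,q'\in\mathcal P$, and define $L_\nu$ for $\nu\in E$ by linearity. For $p,q,q'\in\mathcal P$ and all small $\lambda>0$, the distribution $r=(p-\lambda q)/(1-\lambda)$ lies in $\mathcal P$, and
$$p=\lambda q+(1-\lambda)r,\qquad p+\lambda(q'-q)=\lambda q'+(1-\lambda)r.\tag{4}$$
So one can move from $p$ a little in every direction of $E$, and finite-dimensional slices of $\mathcal P$ are open convex sets.

Let $\Theta_0:=\theta(\mathcal P)$ be the set of trained models, and define
$$S_r(p):=L_r(\theta(p)),\qquad V(p):=L_p(\theta(p)),\qquad \Gamma(p,p'):=V\big(\tfrac{p+p'}2\big)-\tfrac12V(p)-\tfrac12V(p').$$
Thus $F(w)=S_{p_0}(p_w)$. With $\bar\theta=\theta(\frac{p+p'}2)$, we have
$$2\Gamma(p,p')=[L_p(\bar\theta)-V(p)]+[L_{p'}(\bar\theta)-V(p')].\tag{5}$$
Hence $\Gamma\ge0$, with equality exactly when $\theta(p)\equiv\theta(p')$.

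The first lemma is the main step toward Theorem 1. It shows that, under convexity, mixing two distributions with a third cannot create disagreement between their models.

**Lemma 1.** *If (2) holds for all two-node networks, then for all $p,p',r\in\mathcal P$ and $\lambda\in[0,1]$,*
$$\Gamma\big(\lambda p+(1-\lambda)r,\ \lambda p'+(1-\lambda)r\big)\le\lambda\Gamma(p,p')+(1-\lambda)\delta.$$

*Proof.* For $t\ge0$, let $p^t=(p+tr)/(1+t)$ and $v(t)=\min_\theta(L_p+tL_r)=(1+t)V(p^t)$. For $t<t'$, testing each minimizer in the other problem gives
$$(t'-t)S_r(p^{t'})\le v(t')-v(t)\le(t'-t)S_r(p^t).$$
So $S_r(p^t)$ is monotone in $t$, and Riemann sums give the envelope formula (cf. [13])
$$(1+t)V(p^t)=V(p)+\int_0^tS_r(p^u)\,du.$$
Apply it to $p$, $p'$ and their midpoint. By (2),
$$(1+t)\Gamma(p^t,p'^t)=\Gamma(p,p')+\int_0^t\Big[S_r\big(\tfrac{p^u+p'^u}2\big)-\tfrac12S_r(p^u)-\tfrac12S_r(p'^u)\Big]du\le\Gamma(p,p')+t\delta.$$
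Take $\lambda=1/(1+t)$. The case $\lambda=0$ is trivial. ∎

The next lemma is the usual passage to a Bregman form [1, 6].

**Lemma 2.** *Suppose $L_p=a(p)[\Phi-\langle m(p),\Lambda\rangle]+c(p)$ on $\Theta_0$, where $a>0$ and the functions $\Phi,\Lambda$ of $\theta$ do not depend on $p$. Suppose $m(\mathcal P)$ is open and convex, $\theta(p)\equiv\theta(q)$ exactly when $m(p)=m(q)$, and $\Lambda(\theta(p))$ is a continuous function of $m(p)$. Then (3) holds for a strictly convex $C^1$ function $\phi$.*

*Proof.* Let $\phi(m)=\sup_{\theta\in\Theta_0}[\langle m,\Lambda(\theta)\rangle-\Phi(\theta)]$. At $m(p)$, the supremum is attained exactly by the trained models that minimize $L_p$. Hence $\Lambda(\theta(p))$ is a subgradient of $\phi$ at $m(p)$. A convex function with a continuous selection of subgradients is $C^1$.

If $\phi$ is affine between $m(p)$ and $m(q)$, a maximizer at the midpoint minimizes both $L_p$ and $L_q$, so $m(p)=m(q)$. Thus $\phi$ is strictly convex. Finally,
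$$L_p(\theta(q))=c(p)-a(p)\big[\phi(m(q))+\langle\nabla\phi(m(q)),m(p)-m(q)\rangle\big],$$
which gives (3). ∎

The following argument is the classical one for functions whose Hessian is a multiple of a metric (cf. [16]).

**Lemma 3.** *Let $\Omega\subset\mathbb R^d$ be open and connected, with $d\ge2$. Let $W$ be a vector space of $C^3$ functions on $\Omega$ modulo constants, and let $W_\theta=\{L\in W:\nabla L(\theta)=0\}$. Suppose that at every $\theta$ the gradients of members of $W$ span $\mathbb R^d$, and $\{\nabla^2L(\theta):L\in W_\theta\}$ is the span of one positive definite matrix. Then $\dim W_\theta=1$ for all $\theta$, and $\dim W=d+1$.*

*Proof.* Fix $\theta_0$. Choose $f_1,\dots,f_d\in W$ with independent gradients at $\theta_0$, and $f_0\in W_{\theta_0}$ with $\nabla^2f_0(\theta_0)\succ0$. For $L\in W$, write $\nabla L=\sum_{j\ge1}\alpha_j\nabla f_j$ near $\theta_0$, and put
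$$\mathcal AL:=\nabla^2L-\sum_{j\ge1}\alpha_j\nabla^2f_j=\nabla^2L-\sum_i(\partial_iL)B_i.$$
The matrix functions $B_i$ are $C^1$ and do not depend on $L$. At each $\theta$, the matrix $\mathcal AL(\theta)$ is the Hessian of a member of $W_\theta$. Since $H:=\mathcal Af_0$ is $C^1$ and positive definite near $\theta_0$, we obtain
$$\nabla^2L=\sum_i(\partial_iL)B_i+\lambda H,\tag{6}$$
where $\lambda=\operatorname{tr}(H^{-1}\mathcal AL)/d$ is $C^1$.

Put $Y=(\nabla L,\lambda)$. On a small ball around $\theta_0$, (6) gives $\nabla^2L=O(\|Y\|)$. Differentiating (6) and using $\partial_k\partial_i\partial_jL=\partial_i\partial_k\partial_jL$ gives
$$H_{ij}\,\partial_k\lambda-H_{kj}\,\partial_i\lambda=O(\|Y\|).$$
Multiply by $(H^{-1})_{ij}$ and sum over $i,j$ to get $(d-1)\partial_k\lambda=O(\|Y\|)$. Hence $\|DY\|\le C\|Y\|$ on the ball. By Grönwall's inequality, $Y(\theta_0)=0$ implies $Y=0$ there.

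The closed set $\{\nabla L=0,\ \nabla^2L=0\}$ is therefore open, so it is empty unless $L$ is constant. Thus $L\mapsto\nabla^2L(\theta)$ is injective on $W_\theta$. Both claims follow. ∎

Under Assumption 3, let $\mathcal C_d$ be the closure, under locally uniform convergence, of the tuples $(L_0,\dots,L_K)$ of the form
$$L_k(\theta)=\sum_ia_i\rho(x_i^\top\theta,y_{k,i})+c_k,\qquad a_i>0,\quad x_i\in\mathbb R^d,$$
with finite sums. This is a convex cone.

**Lemma 4.** *(i) $\mathcal C_d$ contains every tuple of linear functions, and the tuple whose entries all equal $\frac12\|\theta\|^2$. (ii) If a tuple in $\mathcal C_d$ has $L_1,\dots,L_K$ strongly convex, its outer objective lies in $\mathcal F_{K,d}$.*

*Proof.* (i) As $\epsilon\to0$, after subtracting constants,
$$\epsilon^{-1}[\rho(\epsilon x^\top\theta,y_k)+\rho(-\epsilon x^\top\theta,y)]\to[\rho'(0,y_k)-\rho'(0,y)]\,x^\top\theta,$$
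$$\epsilon^{-2}[\rho(\epsilon\theta_j,y)+\rho(-\epsilon\theta_j,y)]\to\rho''(0,y)\,\theta_j^2.$$
In the first limit, take $y_k=y$ for all indices but one, where we choose $\rho'(0,y_k)\neq\rho'(0,y)$. This puts an arbitrary linear function in that entry and zero in the others. Positive combinations give the claim.

(ii) We may take approximating tuples with rational $a_i$ and rational spanning $x_i$. After clearing denominators and repeating points, each is a tuple of empirical risks, up to constants and a common positive factor.

The minimizers $\theta_w$ of $\sum_kw_kL_k$ form a bounded set. If $\mu$ is the strong convexity constant, this function exceeds its minimum by at least $\mu\epsilon^2/2$ on the sphere of radius $\epsilon$ around $\theta_w$. Once the approximation error is below $\mu\epsilon^2/4$ on a ball containing all these spheres, convexity places the approximating minimizer within $\epsilon$ of $\theta_w$ for every $w$. The outer objectives therefore converge uniformly. ∎

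Our features have no intercept, so the density theorem of [12] does not apply directly. The following local version replaces it.

**Lemma 5.** *Let $\sigma\in C^\infty(\mathbb R)$ be non-polynomial, let $u_0\in\mathbb R^{K-1}\setminus\{0\}$, and let $f$ be a polynomial on $\mathbb R^{K-1}$. On any compact set, $f(v)$ is a uniform limit of functions $\Psi(u_0+hv)$, where $h>0$ and $\Psi(u)=\sum_ic_i\sigma(x_i^\top u)$ is a finite sum.*

*Proof.* Let $N=\deg f$. We claim that the order-$N$ Taylor polynomials at $u_0$ of the functions $\sigma(x^\top u)$ span all polynomials of degree at most $N$. Otherwise there are homogeneous polynomials $Q_j$ of degree $j$, not all zero, with
$$\sum_{j=0}^NQ_j(x)\,\sigma^{(j)}(x^\top u_0)=0\qquad\text{for all }x.$$
Choose $x_0$ with $x_0^\top u_0=1$ such that some $\gamma_j:=Q_j(x_0)$ is nonzero, and let $J$ be the largest such $j$. Setting $x=tx_0$ gives the Euler equation $\sum_{j\le J}\gamma_jt^j\sigma^{(j)}(t)=0$. Here $J\ge1$, because $\sigma\ne0$.

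Comparing Taylor coefficients gives $\chi(i)\sigma^{(i)}(0)=0$, where $\chi(i)=\sum_j\gamma_j\,i(i-1)\cdots(i-j+1)$ is a nonzero polynomial. So the Taylor series of $\sigma$ at zero is a polynomial $P$, and $P$ solves the same equation.

The vector $Y(t)=\big(t^j(\sigma-P)^{(j)}(t)\big)_{j<J}$ vanishes to infinite order at zero and satisfies $tY'=AY$ for a constant matrix $A$. Hence $\|Y(t)\|\le(t/t_0)^{\|A\|}\|Y(t_0)\|$ for $t_0$ strictly between $0$ and $t$. Letting $t_0\to0$ gives $\sigma=P$, a contradiction.

By the claim, for each monomial $v^\alpha$ with $|\alpha|\le N$ there is a finite sum $\Psi_\alpha$ with $\Psi_\alpha(u_0+v)=v^\alpha+O(\|v\|^{N+1})$. If $f=\sum_\alpha f_\alpha v^\alpha$, then $\Psi=\sum_\alpha f_\alpha h^{-|\alpha|}\Psi_\alpha$ has error $O(h)$. ∎

## C Proofs of Main Theorems and Corollary

### Proof of Theorem 1

Clearly (c) implies (a), and (a) implies (b). Assume (b). Given $p,r\in\mathcal P$ and a small $\nu\in E$, take $p_0=r$, $p_1=p+\nu$, $p_2=p-\nu$, and $p_k=p$ otherwise. Since $b>1/K$, the function $S_r$ is convex near $p$ on the line $p+\mathbb R\nu$. Convexity on a line is a local property, so every $S_r$ is convex. Lemma 1 therefore holds with $\delta=0$.

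*Step 1: The level sets of the trained model are parallel.* Let
$$\mathcal N=\{t(q'-q):t\in\mathbb R,\ \theta(q)\equiv\theta(q')\}.$$
If $\theta(q)\equiv\theta(q')$, then (4) and Lemma 1 give $\theta(p)\equiv\theta(p+\lambda(q'-q))$ for every $p$ and all small $\lambda>0$. Exchanging $q$ and $q'$ covers small $\lambda<0$. So the equivalence class of the trained model is locally constant, and hence constant, along every line in $\mathcal P$ with direction in $\mathcal N$.

For $\nu,\nu'\in\mathcal N$ and small $t>0$, we get $\theta(p)\equiv\theta(p+t\nu)\equiv\theta(p+t\nu+t\nu')$. Thus $\mathcal N$ is a subspace, and $\theta(p)\equiv\theta(q)$ exactly when $p-q\in\mathcal N$.

*Step 2: For $\nu\in\mathcal N$, the function $L_\nu$ is constant on $\Theta_0$.* Fix $p,q\in\mathcal P$ and $t>0$ such that $p\pm t\nu$ and $q\pm t\nu$ lie in $\mathcal P$. Put $r_i=p+\frac in(q-p)$ and $\theta_i=\theta(r_i)$ for $0\le i\le n$. By Step 1, $\theta_i$ minimizes both functions $L_{r_i}\pm tL_\nu$. Therefore
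$$t\,|L_\nu(\theta_{i+1})-L_\nu(\theta_i)|\le L_{r_i}(\theta_{i+1})-L_{r_i}(\theta_i)\le\tfrac1n\big[L_{q-p}(\theta_i)-L_{q-p}(\theta_{i+1})\big],$$
where the second inequality uses the optimality of $\theta_{i+1}$ for $r_{i+1}$. The right side telescopes. Summing over $i$ and letting $n\to\infty$ gives $L_\nu(\theta(p))=L_\nu(\theta(q))$.

*Step 3: The dimension of $E/\mathcal N$ is at most $d$.* Let $\nu_1,\dots,\nu_s\in E$ be independent modulo $\mathcal N$, and put $\Lambda=-(L_{\nu_1},\dots,L_{\nu_s})$. Fix $\bar p\in\mathcal P$. Let $U\subset\mathbb R^s$ be the open convex set of all $m$ with $p(m):=\bar p+\sum_jm_j\nu_j\in\mathcal P$.

The function $-V(p(m))$ is convex and has the subgradient $g(m):=\Lambda(\theta(p(m)))$. It is strictly convex by (5) and Step 1, so $g$ is injective. Each coordinate of $g$ is a multiple of a difference of two convex functions $S_r(p(m))$, so $g$ is continuous. By invariance of domain, $g(U)$ is open in $\mathbb R^s$. But $g(U)\subset\Lambda(\Theta)$, which has Hausdorff dimension at most $d$ because $\Lambda$ is locally Lipschitz. Hence $s\le d$.

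*Step 4: The representation.* Let $\nu_1,\dots,\nu_s$ now be a basis of $E/\mathcal N$, and let $T(p)$ be the coordinates of $p-\bar p$ in this basis. Then $T$ is affine with an open convex image. By Step 2,
$$L_p(\theta)=L_{\bar p}(\theta)-\langle T(p),\Lambda(\theta)\rangle+c(p)\qquad\text{for all }\theta\in\Theta_0.\tag{7}$$
By Step 1, $\Lambda(\theta(p))$ depends only on $T(p)$. The argument of Step 3, applied at each base point, shows that this dependence is continuous. Lemma 2 with $a=1$ gives (1). Finally, $D_\phi(T(p),\cdot)$ is convex because $S_p$ is convex and $T$ is affine. ∎

### Proof of Corollary 1

Replace $p_k$ by $p_k'$ in $p_w$, one index at a time. Two consecutive mixtures have the form $q=w_kp_k+(1-w_k)r$ and $q'=w_kp_k'+(1-w_k)r$ with $r\in\mathcal P$. Since $\Gamma(p_k,p_k')=0$, Lemma 1 gives $\Gamma(q,q')\le\delta$. For $\delta=0$, this means $\theta(q)\equiv\theta(q')$. Under strong convexity, (5) gives $\Gamma(q,q')\ge\frac\mu8\|\theta(q)-\theta(q')\|^2$. Combining the $K$ replacements proves both claims. ∎

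### Proof of Theorem 2

Minimizers are now unique. Put $H_p=\nabla^2L_p(\theta(p))$. By the implicit function theorem, $\theta(\cdot)$ is $C^2$ on finite-dimensional slices, and
$$D\theta(p)[\nu]=-H_p^{-1}\nabla L_\nu(\theta(p)),\qquad DS_r(p)[\nu]=-\nabla L_r(\theta(p))^\top H_p^{-1}\nabla L_\nu(\theta(p)).\tag{8}$$
The set $\Theta_0$ is connected, and it is open by the spanning condition. We show that each of (a), (b) and (c) is equivalent to
$$S_r\text{ is quasi-convex on }\mathcal P\text{ for every }r\in\mathcal P.\tag{$*$}$$

*(a) implies (b), and (b) implies $(*)$.* The first implication is immediate. If $(*)$ fails, the restriction $f$ of some $S_r$ to a segment satisfies $f(t_1)>\max\{f(0),f(1)\}$ for some $t_1\in(0,1)$. By the mean value theorem, there are $t'<t_1<t''$ with $f'(t')>0>f'(t'')$. Moving $t'$ slightly ensures $f(t')\ne f(t'')$. Take the distributions at $t'$ and $t''$ as the two nodes, and $r$ as the center. Both vertices of $\Delta_2$ are local minimizers, and one of them is spurious.

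*$(*)$ implies (a).* Suppose $w$ is stationary and $F(w')<F(w)$ for a feasible $w'$. Put $p=p_w$, $q=p_{w'}$ and $r=p_0$. Then $g:=\nabla L_r(\theta(p))\ne0$. For small $t>0$, the point $q_t=q+t(q-r)$ lies in $\mathcal P$ and satisfies $S_r(q_t)<S_r(p)$. So $(*)$ gives $DS_r(p)[q_t-p]\le0$. However, (8) and stationarity give
$$DS_r(p)[q_t-p]=(1+t)\,DS_r(p)[q-p]+t\,g^\top H_p^{-1}g>0.$$

*(c) implies $(*)$.* The map $m=T/a$ sends segments onto segments. Under (3), $S_p$ is therefore quasi-convex exactly when $D_\phi(m(p),\cdot)$ is.

*$(*)$ implies (c).* We first show that $\theta(p)=\theta(p')$ makes $H_p$ and $H_{p'}$ proportional. The vectors $g_q:=\nabla L_q(\theta(p))$, $q\in\mathcal P$, fill a neighborhood of zero. Suppose $g_r^\top H_p^{-1}g_q>0$. For small $t>0$, the point $\tilde p=p+t(q-p)$ satisfies $S_r(\tilde p)<S_r(p)=S_r(p')$. By $(*)$ and (8),
$$0\ge DS_r(p')[\tilde p-p']=-t\,g_r^\top H_{p'}^{-1}g_q.$$
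By homogeneity, $u^\top H_p^{-1}g>0$ implies $u^\top H_{p'}^{-1}g\ge0$ for all $u,g\in\mathbb R^d$. Hence $H_{p'}^{-1}g$ is a multiple of $H_p^{-1}g$ for every $g$. Every nonzero vector is then an eigenvector of $H_pH_{p'}^{-1}$, so this matrix is a multiple of $I$.

Let $W$ be the span of the risks $L_q$ restricted to $\Theta_0$, modulo constants. For any fixed $p$, each member of $W$ has the form $\alpha L_p+L_\nu$ with $\nu\in E$. If its gradient vanishes at $\theta(p)$, then $\theta(p+t\nu)=\theta(p)$ for small $t$, so its Hessian there is a multiple of $H_p$. Lemma 3 thus applies and gives $\dim W=d+1$.

The positive multiples of the risks $L_p$ form an open convex cone in $W$ that excludes zero. Some linear functional is positive on this cone. Taking it as the first coordinate of a basis gives
$$L_p=a(p)\Phi-\langle T(p),\Lambda\rangle+c(p)\qquad\text{on }\Theta_0,$$
with $a>0$ and $T$ affine. The image of $m=T/a$ is a section of the cone, so it is open and convex. Since $\dim W_\theta=1$, we have $\theta(p)=\theta(q)$ exactly when $m(p)=m(q)$. The implicit function theorem, applied to the gradient of $\Phi-\langle m,\Lambda\rangle$, makes $\theta(p)$ continuous in $m(p)$. Lemma 2 gives (3), and the quasi-convexity of $D_\phi$ follows from $(*)$ as above. ∎

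### Proof of Theorem 3

*Part 1.* All $\widehat L_k$ are quadratics with the same Hessian. So $\widehat\theta(w)$ is affine in $w$, and $\widehat F$ is a convex quadratic.

*Part 3, sufficiency.* Fix $y$ such that $\sigma=\rho'(\cdot,y)$ is not a polynomial. By the Weierstrass theorem and Lemma 5, it suffices to show that $\mathcal F_{K,d}$ contains $w\mapsto\Psi(t_w)$, where
$$\Psi(u)=\sum_ic_i\sigma(x_i^\top u),\qquad t_w=u_0+h(w_1,\dots,w_{K-1}).$$
Write $t_w=\sum_kw_kt_k$, where $t_k$ is its value at the $k$th vertex. Let $d=K$ and $\theta=(u,v)\in\mathbb R^{K-1}\times\mathbb R$. For $\eta>0$, define
$$\Phi=\tfrac12\|\theta\|^2+\eta\sum_i\rho(x_i^\top u+c_iv,y),\qquad L_k=\Phi-t_k^\top u\quad(k\ge1),\qquad L_0=\Phi-\eta^{-2}v.$$
By Lemma 4, the outer objective $F_\eta$ of this tuple lies in $\mathcal F_{K,K}$.

The weighted risk is $1$-strongly convex, and its gradient at $(t_w,0)$ is $O(\eta)$ uniformly in $w$. Its minimizer is therefore $(u,v)=(t_w,0)+O(\eta)$. The optimality condition in $v$ now gives
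$$v=-\eta\sum_ic_i\sigma(x_i^\top u+c_iv)=-\eta\Psi(t_w)+O(\eta^2).$$
Hence $\eta F_\eta(w)=\eta\Phi(u,v)-v/\eta=\Psi(t_w)+O(\eta)$. Let $\eta\to0$. For $d>K$, let the extra coordinates appear only in $\frac12\|\theta\|^2$.

*Part 3, necessity.* Let $d<K$. We show that every $\widehat F$ attains its maximum on the relative boundary of $\Delta_K$. This property passes to $\mathcal F_{K,d}$ and fails for $\prod_kw_k$.

Let $w$ be an interior maximizer, and put $g_k=\nabla\widehat L_k(\widehat\theta(w))$. If $g_1,\dots,g_K$ are affinely dependent, there is $\nu\ne0$ with $\sum\nu_k=0$ and $\sum\nu_kg_k=0$. Then $\widehat\theta$ is constant along $w+t\nu$ up to the boundary, as required. Otherwise $d=K-1$, and the derivative of $\widehat\theta$ at $w$ is onto. The strictly convex function $\widehat L_0$ then has a local maximum at $\widehat\theta(w)$, which is impossible.

*Part 2.* By Part 3, we may assume that every $\rho(\cdot,y)$ is a polynomial. We first find an open interval $I$ and a smooth non-polynomial function $\psi$ on $I$ with the following property. For every $t\in I^K$, some tuple in $\mathcal C_1$ has strongly convex training risks and weighted minimizer $\psi(t^\top w)$. In both cases below, take $L_0=L_1$.

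- If some $\rho(\cdot,y)$ has degree at least three, take $L_k=\frac12\theta^2+\rho(\theta,y)-t_k\theta$ and $I=\mathbb R$. Then $\psi$ is the inverse of a polynomial of degree at least two, so it is not a polynomial.
- Otherwise two labels have constant curvatures $a<a'$. By Lemma 4(i), $\mathcal C_1$ contains the tuple $L_k=\frac12t_k\theta^2-\theta$ for every $t\in\{a,a'\}^K$. By convexity it does so for every $t\in[a,a']^K$. Take $I=(a,a')$ and $\psi(t)=1/t$.

Place $d$ such tuples, with parameters $t^{(1)},\dots,t^{(d)}$, on separate coordinates. Add $M\sum_jc_j\theta_j$ to $L_0$, divide the outer objective by $M$, and let $M\to\infty$. This shows that $\sum_jc_j\psi(w^\top t^{(j)})\in\mathcal F_{K,d}$ for all real $c_j$.

We finish as in [12]. By taking finite differences, the closed span of these functions contains
$$\partial_h^i\,\psi(s+he^\top w)\big|_{h=0}=\psi^{(i)}(s)\,(e^\top w)^i$$
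for all $s\in I$, $e\in\mathbb R^K$ and $i\ge0$. For each $i$, some $s$ has $\psi^{(i)}(s)\ne0$. Powers of linear forms span the polynomials, so the closed span is $C(\Delta_K)$. ∎

### Proof of Theorem 4

By Theorem 3, some two-node shared-feature network has an objective $f(s)=\widehat F(s,1-s)$ that is neither convex nor concave. Fix one, and call it the gadget. Since $f$ is smooth on $[0,1]$, there are rational $s_+,s_-\in(0,1)$ with $f''(s_+)=A>0$ and $f''(s_-)=-B<0$. All constants below depend only on the gadget.

*Blocks.* Let $Q$ be a multiple of the denominators of $s_\pm$, and put $h=1/Q$. For $s\in\{s_+,s_-\}$ and $e\in\{-1,0,1\}^K$, the block $(s,e)$ consists of $Q$ copies of the gadget's features, placed on coordinates used by no other block. Node $k$ labels $Qs+e_k$ copies as the gadget's first node does, and the rest as its second node does. The center labels every copy as the gadget's center does.

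In a network of $R$ blocks, the inner problem separates and $R\widehat F(w)=\sum_{(s,e)}f(s+he^\top w)$. The inner Hessian at $\widehat\theta(w)$ is block diagonal, and each block is $1/R$ times a weighted Hessian of the gadget at its minimizer. Its condition number is therefore bounded. The pair of blocks $(s,e)$ and $(s,-e)$ contributes
$$2f(s)+h^2f''(s)(e^\top w)^2+O(h^3).$$

*Reduction.* We reduce from unweighted Max-Cut, which is NP-hard [8]. Take a graph with $N$ vertices, a nonempty edge set $\mathcal E$ and maximum cut size $c^*$. Use $K=2N$ nodes with weights $w_i^\pm$, and put $m_i=w_i^++w_i^-$ and $\xi_i=w_i^+-w_i^-$.

Let $M=\lceil36B/A\rceil N^8$. For each vertex $i$, include $M$ pairs of blocks with $s=s_+$ and $e^\top w=m_i$. For each edge $ij$, include one pair with $s=s_-$ and $e^\top w=\xi_i-\xi_j$. Thus $R=2(MN+|\mathcal E|)$. Since $\sum_im_i=1$,
$$R\widehat F(w)=\text{const}+h^2P(w)+O(Rh^3),$$
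where
$$P(w):=MA\sum_i\Big(m_i-\frac1N\Big)^2-B\,X(\xi),\qquad X(\xi):=\sum_{ij\in\mathcal E}(\xi_i-\xi_j)^2.$$
A maximum cut gives a weight with entries in $\{0,1/N\}$ and $P=-4Bc^*/N^2$. It is feasible because $b\ge1/N$. Since $n\ge Q$, every $n^{-3}$-optimal $w$ satisfies $P(w)\le-4Bc^*/N^2+O(Rh)$. Taking $Q$ to be a sufficiently large constant multiple of $RN^2$ gives
$$P(w)\le-(4c^*-1)B/N^2<0.\tag{9}$$
The network has size polynomial in $N$.

*Rounding.* Since $X(\xi)\le N^2$, inequality (9) and the choice of $M$ give $|m_i-1/N|\le1/(6N^3)$. Hence $|\xi_i|\le\tau:=1/N+1/(6N^3)$. As $X$ is convex, we can move the coordinates of $\xi$ to $\pm\tau$ one at a time without decreasing $X$. This produces, in polynomial time, a cut whose size $c$ satisfies
$$\frac{4c^*-1}{N^2}\le X(\xi)\le4c\tau^2\le\frac{4c}{N^2}\Big(1+\frac1{2N^2}\Big)\le\frac{4c+1/2}{N^2}.$$
The last step uses $4c\le N^2$. Since $c$ and $c^*$ are integers, $c=c^*$. ∎
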